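# LIMITS OF LINEAR METHODS FOR POSITIVE-DEFINITE DECONVOLUTION IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations $Ax=h$ on the real line are considered with a prescribed bound on $Bx$, where $A$ and $B$ are positive-definite convolution operators. In $L^2$, Franklin's linear formula $(A+\lambda B)^{-1}h$ comes within a factor 2 of the best worst-case error. Here the data error, the bound, and the solution error are all measured in $L^p$. For every finite $p\ge1$ other than 2, and every $\theta\in(0,1)$, an example is constructed in which a nonlinear method has error $O(\varepsilon^\theta)$, while every linear method has worst-case error at least a negative power of $\log(1/\varepsilon)$. Thus $p=2$ and $p=\infty$ are the only exponents for which linear methods always attain the optimal order. For commuting positive-definite $n\times n$ matrices and $1\le p\le2$, Franklin's formula loses at most a factor $2n^{1/p-1/2}$, and in the worst case every linear method loses a factor of this order.

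**1. Introduction.** We wish to recover a function $x^0$ from an approximation $h$ to the convolution

$$(Ax^0)(z)=\int_{-\infty}^{\infty}a(z-y)\,x^0(y)\,dy. \tag{1.1}$$

The kernel $a$ is even and integrable, and the symbol $A(\omega)=\int e^{i\omega z}a(z)\,dz$ is positive. Since the symbol tends to zero at infinity, a bound on the solution is needed. We are given

$$\|Ax^0-h\|\le\varepsilon,\qquad \|Bx^0\|\le\beta, \tag{1.2}$$

where $B$ is an unbounded convolution operator with a positive symbol and a bounded inverse.

In Hilbert space, K. Miller [13] treated such problems by least squares. J. N. Franklin [8] showed that, for commuting positive-definite operators, the simpler approximation

$$\hat x=(A+\lambda B)^{-1}h,\qquad\lambda=\varepsilon/\beta, \tag{1.3}$$

does about as well. For deconvolution he compared it with Miller's solution and with a frequency cutoff. All three are linear in $h$, and each is within a constant factor of the best that any method can do. We ask how much of this survives if the $L^2$ norm is replaced throughout by the $L^p$ norm, and if (1.3) may be replaced by any linear formula.

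Several known results are favorable. Linear methods are exactly optimal in Hilbert space, by Melkman and Micchelli [12]. They are also optimal for linear functionals, and hence in the maximum norm; see Marchuk and Osipenko [11], who extended a lemma of Smolyak. For differentiation, linear filters have the optimal order in $L^p$; see, for instance, Tyni [16]. The comparison of bounded linear approximations with the modulus of continuity goes back to Stechkin [15]. For translation-invariant problems, Arestov [1], [2] reduced it to extremal problems for multipliers.

Nonlinear methods are known to be better in other settings, where the information is finite-dimensional or different kinds of norms are mixed. See Kashin [10], Werschulz and Woźniakowski [17], and Donoho [7]. With a single norm, the closest precedents are the uncomplemented copies of $L^p$ in $L^p$ found by Rosenthal [14], Bennett et al. [3], and Bourgain [4]. These give operators that are bounded below and have no bounded linear left inverse, but the operators are not convolutions. For convolutions and a single norm, we know of no earlier example in which linear methods lose more than a constant factor.

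We shall show that the loss can be as great as the difference between Hölder and logarithmic convergence. Let $1\le p<\infty$, $p\ne2$, and $0<\theta<1$. In Theorem 2 we construct a probability density $a$, and an operator $B$ whose inverse is bounded on $L^p$, such that for $\beta=1$ and small $\varepsilon$

$$\text{best error}\le K\varepsilon^\theta,\qquad \text{best linear error}\ge c\,(\log 1/\varepsilon)^{-\kappa}. \tag{1.4}$$

Both errors are taken in the worst case. The linear method may depend on $A$, $B$, $p$, and $\varepsilon$, and it need not be a convolution. A second example, with a smaller but still unbounded loss, has an integrable kernel for $B^{-1}$ as well. Theorem 3 gives the exact order of the worst loss for commuting matrices when $1\le p\le2$.

**2. Error estimates.** By scaling we take $\beta=1$. We put $C=B^{-1}$, so that the prescribed bound means $x^0=Cu$ with $\|u\|_p\le1$.

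Functions are complex-valued, $\langle f,g\rangle=\int fg$, and $1/p+1/q=1$. Translation by $t$ is written $\tau_t$. One letter denotes both a convolution operator and its symbol, and $\|T\|_p$ is the operator norm on $L^p$. Thus $\|T\|_1$ is the total variation of the kernel, and it dominates every $\|T\|_p$. If the kernel is even, then $T$ is its own transpose and $\|T\|_p=\|T\|_q$. The letters $K$ and $c$ denote positive constants that may depend on $p$ and $\theta$ and may change from line to line.

We call $(A,B)$ *admissible in $L^p$* if both symbols are positive, even, and continuous, if $A$ has an integrable kernel, and if $C$ is a limit in the norm $\|\cdot\|_p$ of convolutions with even integrable kernels. For $p=2$ the last condition just says that $B(\omega)\to\infty$ as $|\omega|\to\infty$.

A *method* is any map $R:L^p\to L^p$. Its error is

$$e(R)=\sup\{\|R(h)-Cu\|_p:\ \|ACu-h\|_p\le\varepsilon,\ \|u\|_p\le1\}. \tag{2.1}$$

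We shall compare the two quantities

$$\mathcal M_p(\varepsilon)=\sup\{\|Cu\|_p:\ \|ACu\|_p\le\varepsilon,\ \|u\|_p\le1\}, \tag{2.2}$$

$$\mathcal L_p(\varepsilon)=\inf\{e(R):\ R\text{ linear}\}. \tag{2.3}$$

The first is Miller's modulus. Every method has $e(R)\ge\mathcal M_p$, as we see by taking $h=0$ and the solutions $\pm Cu$. A method that selects any solution of (1.2) has $e(R)\le2\mathcal M_p$. One may also use the minimum principle

$$\|Ax-h\|_p+\varepsilon\|Bx\|_p=\text{minimum}.$$

Any $x$ that brings this expression down to $2\varepsilon$, as $x^0$ does, has error at most $3\mathcal M_p$.

For linear $R$, the choices $u=0$ and $h=ACu$, together with the triangle inequality, give

$$\max\{\varepsilon\|R\|_p,\ \|C-RAC\|_p\}\le e(R)\le\varepsilon\|R\|_p+\|C-RAC\|_p. \tag{2.4}$$

**THEOREM 1.** *Let $(A,B)$ be admissible in $L^p$. If $p=2$, the method (1.3) has error at most $2\mathcal M_2$. If $p=\infty$, then $\mathcal L_\infty=\mathcal M_\infty$. If $1\le p<\infty$, then every Schwartz function $u$ satisfies*

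$$\|Cu\|_q\le\mathcal L_p(\varepsilon)\left(\|u\|_q+\varepsilon^{-1}\|ACu\|_q\right). \tag{2.5}$$

The first two statements are classical in substance, and the third uses the usual averaging over translations; compare [1]. It says that a linear method can be accurate in $L^p$ only if the problem is also stable in $L^q$.

*Proof.* For $R=(A+\varepsilon B)^{-1}$ we have $C-RAC=\varepsilon R$, and so

$$e(R)\le2\varepsilon\|R\|_p. \tag{2.6}$$

If $\|v\|_2\le1$, then $x=\varepsilon Rv$ satisfies $\|Ax\|_2\le\varepsilon$ and $\|Bx\|_2\le1$. Hence $\varepsilon\|R\|_2\le\mathcal M_2$, which settles $p=2$.

Let $p=\infty$. For $u\in C_0(\mathbb R)$,

$$|(Cu)(0)|\le\mathcal M_\infty\max\{\varepsilon^{-1}\|ACu\|_\infty,\ \|u\|_\infty\}.$$

The Hahn–Banach theorem gives measures $\mu,\nu$ with $\varepsilon\|\mu\|+\|\nu\|\le\mathcal M_\infty$ and $(Cu)(0)=(\mu*ACu)(0)+(\nu*u)(0)$. If $R$ has the kernel $\mu$, then $C-RAC$ has the kernel $\nu$. So $e(R)\le\mathcal M_\infty$.

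Finally let $p<\infty$, and let $R$ be linear with $e=e(R)<\infty$. Using a translation-invariant mean in $t$, define

$$[v,u]=\operatorname{Mean}_t\,\langle R\tau_tv,\tau_tu\rangle\qquad(v\in L^p,\ u\in L^q),$$

with $C_0$ in place of $L^q$ if $q=\infty$. This bilinear form has norm at most $e/\varepsilon$, and $[\tau_sv,u]=[v,\tau_{-s}u]$. Integration in $s$ gives $[Tv,u]=[v,Tu]$ whenever $T$ has an even integrable kernel. By passage to the limit, this holds for $T=AC$.

By (2.4), the number $\langle v,Cu\rangle=\langle C\tau_tv,\tau_tu\rangle$ differs from $\langle RAC\tau_tv,\tau_tu\rangle$ by at most $e\|v\|_p\|u\|_q$. Taking the mean, we get

$$|\langle v,Cu\rangle|\le e\|v\|_p\|u\|_q+|[v,ACu]|\le e\|v\|_p\left(\|u\|_q+\varepsilon^{-1}\|ACu\|_q\right).$$

This proves (2.5). $\square$

**3. Comparisons on finite groups.** We need a problem that is stable in $L^p$ and unstable in $L^q$. The norm of a convolution on the whole space does not distinguish these exponents, but its norm on an invariant subspace can.

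We first work on a group $G=\mathbb Z_N^k$, whose Haar measure is given total mass 1. Put

$$\gamma=1\quad(1\le p<2),\qquad \gamma=\frac{p-q}{p+1}\quad(2<p<\infty). \tag{3.1}$$

**LEMMA 1.** *Let $1\le p<\infty$, $p\ne2$. There is a constant $\sigma>0$ with the following property. For every sufficiently large even $k$ there are an integer $N\ge2$, convolutions $A$ and $C$ on $\mathbb Z_N^k$ with even symbols $A\ge1$ and $C\ge0$, and a function $u$, such that*

$$\|A-I\|_1\le4k^2,\qquad\|C\|_p\le1,\qquad\|C\|_1\le2^{k/2}, \tag{3.2}$$

$$\|y\|_p\le k\|Ay\|_p\quad\text{for all $y$ in the range of }C, \tag{3.3}$$

$$\|u\|_q\le k,\qquad\|Cu\|_q\ge1/k,\qquad\|ACu\|_q\le\exp(-\sigma k^\gamma). \tag{3.4}$$

*Proof.* In both cases below, $C$ is a positive multiple of the orthogonal projection $P$ onto the span $Y$ of a symmetric set of at most $2^k$ characters. If $\|C\|_p\le1$, the symbol of $C$ is at most 1. Parseval's identity then gives the last inequality in (3.2).

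We shall take $A=I+S^2$, where $S$ has a real symbol and $\|S\|_1\le2k$. This gives the first inequality in (3.2). With $U_t=e^{itS}$ we have

$$A^{-1}U_t=\frac12\int_{-\infty}^\infty e^{-|s-t|}\,U_s\,ds. \tag{3.5}$$

We also need the bound

$$\frac12\int_{-\infty}^\infty e^{-|s-t|}\cos^ks\,ds\ge ck^{-1/2}\qquad(t\text{ real}). \tag{3.6}$$

It holds because the integrand is nonnegative for even $k$, and $\cos^ks\ge\frac12$ within distance $k^{-1/2}$ of the multiple of $\pi$ nearest to $t$.

*Case 1: $p<2$.* Let $N=2$ and $n=2^k$. The characters are $\chi_\xi(g)=(-1)^{\xi\cdot g}$ for $\xi\in\mathbb Z_2^k$. Put $S(\xi)=\sum_j(-1)^{\xi_j}$. Then $\|S\|_1=k$, and the average of $e^{isS(\xi)}$ over $\xi$ is $\cos^ks$.

We use a theorem of Guédon, Mendelson, Pajor, and Tomczak-Jaegermann [9, Thm. 3], which extends work of Bourgain and Talagrand. For large $n$, any $n$ orthonormal functions bounded by 1 on a probability space include at least $n/2$ on whose complex span

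$$\|y\|_2\le K(\log n)^{1/2}(\log\log n)^{5/2}\|y\|_1,$$

with an absolute constant $K$. For large $k$ we therefore have a set $\Lambda_0\subset\mathbb Z_2^k$, of density $\rho\ge\frac12$, whose characters span a space on which

$$\|y\|_2\le k\|y\|_1. \tag{3.7}$$

Let $\Lambda$ be the image of $\Lambda_0$ under a uniformly random invertible affine map of $\mathbb Z_2^k$. Let $Y$ be the span of its characters. The map only permutes the points of $G$ and multiplies functions by a character, so (3.7) holds on $Y$. Put $C=n^{1/2-1/p}P$. Then

$$\|Cv\|_p\le n^{1/2-1/p}\|v\|_2\le\|v\|_p,\qquad \|y\|_p\le\|y\|_2\le\|Ay\|_2\le k\|Ay\|_p\quad(y\in Y).$$

Thus (3.2) and (3.3) hold.

Let $w(\xi)=e^{i\pi S(\xi)/4}$, and define

$$X=\frac1n\sum_{\xi\in\Lambda}\frac{w(\xi)}{A(\xi)},\qquad b(g)=\frac1n\sum_{\xi\in\Lambda}w(\xi)\chi_\xi(g).$$

By (3.5) and (3.6), $\mathbf EX\ge ck^{-1/2}$. The affine group is transitive on pairs of distinct points. Hence the events $\xi\in\Lambda$ and $\xi'\in\Lambda$ have covariance $-\rho(1-\rho)/(n-1)$ for $\xi\ne\xi'$. It follows that $\mathbf E|X-\mathbf EX|^2\le1/(2n)$.

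Next,

$$\sum_g|b(g)|^4=n^{-3}\sum w(\xi^1)\overline{w(\xi^2)}\,w(\xi^3)\overline{w(\xi^4)},$$

where the sum is over quadruples in $\Lambda$ with sum zero. Among all quadruples with sum zero, those with distinct entries form one orbit of the affine group. So they all lie in $\Lambda$ with the same probability $\pi_0$. There are at most $3n^2$ others.

Let $b_0$ be the function $b$ formed with all of $\mathbb Z_2^k$ in place of $\Lambda$. Each value of $b_0$ is a product of $k$ factors $\cos(\pi/4)$ or $i\sin(\pi/4)$, so $|b_0|=n^{-1/2}$. Therefore

$$\mathbf E\sum_g|b(g)|^4\le\pi_0\sum_g|b_0(g)|^4+\frac3n\le\frac4n.$$

By the inequalities of Chebyshev and Markov, for large $k$ we can fix $\Lambda$ so that

$$|X|\ge1/k,\qquad\max|b|\le2n^{-1/4}. \tag{3.8}$$

Put $f=n^{-1/2}\sum_{\xi\in\Lambda}w(\xi)A(\xi)^{-1}\chi_\xi$. Then $\|f\|_2\le1$, and (3.7) gives $|\langle y,f\rangle|\le k\|y\|_1$ on $Y$. By the Hahn–Banach theorem there is a function $u$ with $\|u\|_\infty\le k$ and $Pu=f$. For this function

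$$(Cu)(0)=n^{1/q}X,\qquad ACu=n^{1/q}b.$$

Hence $\|Cu\|_q\ge|X|$. Since $\sum_g|b(g)|^2=\rho\le1$, we also have $\|ACu\|_q\le(\max|b|)^{1-2/q}$. Now (3.8) gives (3.4), because $q>2$.

*Case 2: $p>2$.* Let $N$ be the least even integer with $N^{p+1}\ge k$. Regard $\mathbb Z_N$ as the group of angles $g=2\pi j/N$. Let $Y_1$ be the span of $e^{\pm ig}$, with orthogonal projection $P_1$. Let $S_1$ multiply $e^{\pm ig}$ by $\pm1$ and annihilate the other characters. Then $\|S_1\|_1\le2$, and

$$e^{itS_1}\cos(g+s)=\cos(g+s+t).$$

We show that this shift is much closer to an isometry in $L^p$ than in $L^q$.

Let $\nu_r(t)$ be the norm of $\cos(g+t)$ in $L^r(\mathbb Z_N)$. The classical expansion

$$|\cos z|^r=\sum_{j=-\infty}^\infty d_je^{2ijz},\qquad d_j=\frac{2^{-r}\,\Gamma(r+1)}{\Gamma(1+r/2+j)\,\Gamma(1+r/2-j)},$$

gives $\nu_r(t)^r=\sum_ld_{lN/2}\,e^{ilNt}$. By the reflection formula,

$$|j|^{r+1}|d_j|\to\pi^{-1}2^{-r}\,\Gamma(r+1)\,|\sin(\pi r/2)|\qquad(|j|\to\infty).$$

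The limit is positive for $r=q\in(1,2)$. The oscillation of a real periodic function is at least the modulus of any nonconstant Fourier coefficient. Hence, for large $N$,

$$\frac{\max\nu_p}{\min\nu_p}=1+\delta\le1+KN^{-p-1},\qquad\frac{\min\nu_q}{\max\nu_q}\le1-cN^{-q-1}. \tag{3.9}$$

A real operator has the same norm on a real subspace of $L^r$ as on its complexification. This follows because $\int_0^{2\pi}\|\operatorname{Re}(e^{i\varphi}y)\|_r^r\,d\varphi$ is a fixed multiple of $\|y\|_r^r$. Thus $e^{itS_1}$ has $L^p$ norm at most $1+\delta$ on $Y_1$. Put $C_1=P_1/\|P_1\|_p$. Since the transpose of $S_1$ is $-S_1$, duality gives

$$\|C_1\|_q=1,\qquad\|e^{itS_1}C_1\|_q\le1+\delta. \tag{3.10}$$

Choose a real function $v_1$ with $\|v_1\|_q=\|C_1v_1\|_q=1$. Then $f_1=C_1v_1$ has the form $\cos(g+t_0)/\nu_q(t_0)$, and

$$\|e^{itS_1}f_1\|_q=\nu_q(t_0+t)/\nu_q(t_0).$$

By (3.10), the maximum of this quotient is at most $1+\delta$. Since $p>q$, (3.9) shows that for large $N$ there is a $t$ with

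$$\|e^{itS_1}f_1\|_q\le1-cN^{-q-1}. \tag{3.11}$$

We fix this $t$.

On $G=\mathbb Z_N^k$, let $Y,C,v,f$ be the $k$th tensor powers of $Y_1,C_1,v_1,f_1$. Let $S$ be the sum of the operators $S_1$ acting in the separate variables. Its symbol is odd, so that of $A$ is even. Estimating one variable at a time, we find $\|C\|_p\le1$ and

$$\|U_sy\|_p\le(1+\delta)^k\|y\|_p\le K\|y\|_p\qquad(y\in Y,\ s\text{ real}).$$

By (3.5), every $A^{-1}U_s$ has $L^p$ norm at most $K$ on $Y$. This proves (3.2) and (3.3) for large $k$.

It also shows that the functional $y\mapsto\langle A^{-1}U_{-t}y,v\rangle=\langle y,A^{-1}U_tv\rangle$ has norm at most $K$ on $Y\subset L^p$. By the Hahn–Banach theorem it is represented by a function $u$ with $\|u\|_q\le K$. Then $Cu=A^{-1}U_tf$, and (3.11) gives

$$\|ACu\|_q=\|U_tf\|_q\le\exp(-ckN^{-q-1})\le\exp(-\sigma k^\gamma).$$

It remains to bound $Cu$ from below. Let $J_1=|f_1|^{q-1}\operatorname{sgn}f_1$, and let $J$ be its $k$th tensor power, so that $\|J\|_p=1$. The function $\langle e^{isS_1}f_1,J_1\rangle$ is a real combination of $\cos s$ and $\sin s$, and it equals 1 at $s=0$. So it has the form $\rho\cos(s-s_0)$ with $\rho\ge1$. By (3.5) and (3.6),

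$$\|Cu\|_q\ge\langle A^{-1}U_tf,J\rangle=\frac{\rho^k}2\int_{-\infty}^\infty e^{-|s-t|}\cos^k(s-s_0)\,ds\ge ck^{-1/2}.$$

This completes (3.4) for large $k$. $\square$

**4. Deconvolution.** We now return to the real line. Write $\ell=\log(1/\varepsilon)$.

**THEOREM 2.** *Let $1\le p<\infty$, $p\ne2$. There is an even, continuous probability density $a$, with positive Fourier transform, whose convolution operator $A$ has the following properties.*

(i) *For each $\theta\in(0,1)$ there are an operator $B$, with $(A,B)$ admissible in $L^p$, and a number $\kappa>0$ such that for all sufficiently small $\varepsilon$*

$$\mathcal M_p(\varepsilon)\le K\varepsilon^\theta,\qquad\mathcal L_p(\varepsilon)\ge c\,\ell^{-\kappa}. \tag{4.1}$$

(ii) *There is an operator $B$, with $(A,B)$ admissible and with an integrable kernel for $B^{-1}$, such that for all sufficiently small $\varepsilon$*

$$\mathcal M_p(\varepsilon)\le K\varepsilon\ell^6,\qquad\mathcal L_p(\varepsilon)\ge\varepsilon\exp(c\,\ell^\gamma), \tag{4.2}$$

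*where $\gamma$ is given by (3.1).*

By Theorems 1 and 2, the ratio $\mathcal L_p/\mathcal M_p$ stays bounded as $\varepsilon\to0$ for every admissible pair if and only if $p=2$ or $p=\infty$.

We shall place the $k$th example of Lemma 1 near the frequencies $\pm k$. The next lemma moves it to the line with losses independent of $k$. Its inequality (4.8) is an instance of the transference method of Coifman and Weiss [6].

**LEMMA 2.** *For $p$, $\sigma$, and $k$ as in Lemma 1, there are convolutions $A_k,C_k$ on the line whose kernels are real, even, finite measures and whose symbols satisfy $A_k\ge1$, $C_k\ge0$. There is also a Schwartz function $u_k$ with spectrum in $[k-\frac14,k+\frac14]$. They satisfy*

$$\|A_k\|_1\le9k^2,\qquad\|C_k\|_p\le4,\qquad\|C_k\|_1\le2^{k/2}, \tag{4.3}$$

$$\|y\|_p\le4k\|A_ky\|_p\qquad(y\in C_kL^p), \tag{4.4}$$

$$\|u_k\|_q\le2k,\qquad\|C_ku_k\|_q\ge\frac1{2k},\qquad\|A_kC_ku_k\|_q\le2\exp(-\sigma k^\gamma). \tag{4.5}$$

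*Proof.* In this proof $G,A,C,u$ are those of Lemma 1.

For $0<t\le\pi/N$, let $s_t(j)=\sin(tj)/(\pi j)$, $j\in\mathbb Z$, be the Fourier coefficients of the indicator of $[-t,t]$. The Fourier series with coefficients $s_t^2$ is a triangle of height $t/\pi$ on $[-2t,2t]$. Therefore $s_t^2$ has the sum $t/(\pi N)$ over each residue class modulo $N$.

Take $t=1/N$ and $\delta=t/k$. For $m\in\mathbb Z^k$ define

$$V(m)=\prod_{j=1}^k\frac\pi t\,s_t(m_j)\,s_{t+\delta}(m_j),\qquad W(m)=\prod_{j=1}^k\frac{2\pi}\delta\,s_{\delta/2}(m_j)^2.$$

The Fourier series $\hat V$ and $\hat W$ are products of trapezoids and of triangles. They are nonnegative, they are supported in $(-\pi/N,\pi/N)^k$ modulo $2\pi$, and $\hat V=1$ on the support of $\hat W$. Over each coset of $N\mathbb Z^k$, the sum of $W$ is $1/|G|$. By the Schwarz inequality, the sum of $|V|$ over a coset is at most $(1+1/k)^{k/2}/|G|\le2/|G|$.

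Fix $\alpha\in\mathbb R^k$, to be chosen later. A convolution on $G$ can be written $T=|G|^{-1}\sum_g\check T(g)\tau_g$. Regarding functions on $G$ as periodic functions on $\mathbb Z^k$, define an operator on the line by

$$T^V=\sum_{m\in\mathbb Z^k}\check T(m)V(m)\,\tau_{m\cdot\alpha},$$

and define $T^W$ in the same way. The sums over cosets give

$$\|T^V\|_1\le2\|T\|_1,\qquad\|T^W\|_1\le\|T\|_1. \tag{4.6}$$

The symbol of $T^V$ is $\sum_\xi T(\xi)\hat V(\omega\alpha-2\pi\xi/N)$, and likewise for $T^W$. The properties of $\hat V$ and $\hat W$ then give

$$T_1^VT_2^W=(T_1T_2)^W. \tag{4.7}$$

Set $A_k=I+(A-I)^V$ and $C_k=C^W$. Their kernels and symbols are as stated, the two bounds on $\|\cdot\|_1$ in (4.3) hold, and $A_kC_k=(AC)^W$.

For $x\in L^p(\mathbb R)$ and real $z$, define a function on $G$ by $F_z(g)=(\tau_{-g}^Wx)(z)$. Then $(TF_z)(g)=((\tau_{-g}T)^Wx)(z)$. By (4.7),

$$(\tau_{-g}T)^W=\tau_{-g}^VT^W,\qquad T^W=\tau_g^V(\tau_{-g}T)^W.$$

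Since $\|\tau_{\pm g}^V\|_1\le2$, it follows that

$$\tfrac12\|T^Wx\|_p\le\left(\int\|TF_z\|_{L^p(G)}^p\,dz\right)^{1/p}\le2\|T^Wx\|_p. \tag{4.8}$$

Apply this with $T=I$, $C$, and $AC$. Then (3.2) gives $\|C_k\|_p\le4$, and (3.3) gives (4.4).

To construct $u_k$, fix a Schwartz function $\zeta$ with spectrum in $[k-\frac14,k+\frac14]$ and $\|\zeta\|_q=1$. Fix also a continuous function $\chi$ of compact support on $\mathbb R^k$ with $\|\chi\|_q=1$. For a function $y$ on $G$, put $y_L(m)=L^{-k/q}\chi(m/L)y(m)$. Then $\|y_L\|_{l^q}\to\|y\|_{L^q(G)}$ as $L\to\infty$, by Riemann sums, or by continuity if $q=\infty$. Define

$$u_k=\sum_mu_L(m)\,\tau_{m\cdot\alpha}\zeta,\qquad\text{so that}\qquad T^Wu_k=\sum_m\big((\check TW)*u_L\big)(m)\,\tau_{m\cdot\alpha}\zeta.$$

Because $W$ has the sum $1/|G|$ over each coset, the value of $(\check TW)*u_L-(Tu)_L$ at $m$ is

$$\sum_{m'}\check T(m')W(m')\,u(m-m')\,L^{-k/q}\left[\chi\Big(\frac{m-m'}L\Big)-\chi\Big(\frac mL\Big)\right].$$

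This tends to zero in $l^q$ by Minkowski's inequality and dominated convergence.

Finally take $\alpha=(M,M^2,\dots,M^k)$. As $M\to\infty$, any two of the points $m\cdot\alpha$ move infinitely far apart. Hence $\|\sum_md(m)\tau_{m\cdot\alpha}\zeta\|_q\to\|d\|_{l^q}$ for finitely supported $d$, and so for all $d\in l^1$. If we choose first $L$ and then $M$ large, the three norms in (4.5) are as close as we please to the three norms in (3.4). $\square$

*Proof of Theorem 2.* The index $k$ runs over the even integers $0,2,4,\dots$. Let Lemma 2 apply for $k\ge k_0\ge2$. For $k<k_0$ put $A_k=I$ and $C_k=0$.

Choose smooth, even, nonnegative functions $\varphi$ and $\psi$ as follows. The function $\varphi$ is supported in $[-\frac32,\frac32]$, and its translates by the even integers have sum 1. The function $\psi$ is supported in $[-\frac12,\frac12]$ and equals 1 on $[-\frac14,\frac14]$. Put $\varphi_0=\varphi$ and $\varphi_k(\omega)=\varphi(\omega-k)+\varphi(\omega+k)$ for $k>0$, and define $\psi_k$ likewise. These operators have $\|\cdot\|_1\le K$. On the support of $\psi_k$ we have $\varphi_k=1$, and all other $\varphi_j$ vanish there.

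Define

$$A=A_*+\sum_k(k+1)^{-4}\varphi_kA_k. \tag{4.9}$$

By (4.3), the series of kernels converges both uniformly and in $L^1$.

The term $A_*$ serves only to make the kernel positive. Let $\mu_k$ be the kernel of $A_k$. Let $\Theta$ be a multiple of $(z-\sin z)/z^3$ so large that it dominates the modulus of the kernel of every $\varphi_k$. Its transform is a positive multiple of $(1-|\omega|)_+^2$. Give $A_*$ the kernel

$$\sum_k(k+1)^{-4}\left(\Theta*|\mu_k|+\|\mu_k\|\,\Theta\right).$$

Then $A_*(\omega)\ge0$, and $A_*(\omega)=0$ for $|\omega|\ge1$. The kernel of $A$ is positive, even, continuous, and integrable, and $A(\omega)>0$ everywhere. Dividing the kernel by its integral only rescales $\varepsilon$, so we work with (4.9). On the support of $\psi_k$, for $k\ge k_0$, we have $A=(k+1)^{-4}A_k$.

By Wiener's lemma, $w_k=\|\varphi_k/A\|_1$ is finite. Choose positive numbers $\eta_k$ with

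$$\eta_k\le e^{-k^2},\qquad\eta_{k+2}\le\tfrac12\eta_k,\qquad\log(1/\eta_k)\ge2^kw_k.$$

For part (i) put $b_k=(k+1)^{-r}$, where $r=7/(1-\theta)$. For part (ii) put $b_k=e^{-k}$. Define

$$B^{-1}=C=\sum_kb_k\psi_kC_k+\sum_k\eta_{k+2}\varphi_k. \tag{4.10}$$

The second sum makes the symbol strictly positive. By (4.3), the series converge in $\|\cdot\|_p$, and in part (ii) they converge in $\|\cdot\|_1$. So the pair is admissible. Moreover,

$$\varphi_kC=b_k\psi_kC_k+E_k,\qquad\|E_k\|_1\le K\eta_k, \tag{4.11}$$

and $C=\sum_k\varphi_kC$ in operator norm.

*The bounds for $\mathcal M_p$.* Let $x=Cu$, where $\|u\|_p\le1$ and $\|Ax\|_p\le\varepsilon$. If $\eta_k>\varepsilon$, then

$$\|\varphi_kx\|_p\le w_k\varepsilon\le2^{-k}\varepsilon\ell.$$

If $\eta_k\le\varepsilon$, write $\varphi_kx=y_k+E_ku$, where $y_k=b_kC_k\psi_ku$. The norms of these terms $E_ku$ have sum at most $K\varepsilon$. We have $\|y_k\|_p\le Kb_k$. Also $Ay_k=\varphi_kAx-AE_ku$ has norm at most $K\varepsilon$, so (4.4) gives

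$$\|y_k\|_p\le4k(k+1)^4\|Ay_k\|_p\le Kk^5\varepsilon.$$

Summing over $k$, we obtain

$$\mathcal M_p(\varepsilon)\le K\varepsilon\ell+K\sum_{k\ge k_0}\min(b_k,\ k^5\varepsilon). \tag{4.12}$$

In part (i), the $k$th term is at most $b_k^{1-\theta}(k^5\varepsilon)^\theta\le k^{-2}\varepsilon^\theta$. In part (ii), the terms with $k\le\ell$ contribute at most $K\varepsilon\ell^6$, and the others at most $K\varepsilon$. This proves both upper bounds.

*The bounds for $\mathcal L_p$.* On the spectrum of $u_k$ we have $C=b_kC_k+\eta_{k+2}$ and $A=(k+1)^{-4}A_k$. Since $\eta_{k+2}\le e^{-k^2}$, (4.5) gives for large $k$

$$\|Cu_k\|_q\ge\frac{b_k}{4k},\qquad\|ACu_k\|_q\le b_k\exp(-\sigma k^\gamma). \tag{4.13}$$

Substituting $u_k$ in (2.5), we find

$$\mathcal L_p(\varepsilon)\ge\frac{b_k}{12k^2}\qquad\text{whenever}\qquad b_k\exp(-\sigma k^\gamma)\le\varepsilon. \tag{4.14}$$

In part (i), take the least even $k\ge(\ell/\sigma)^{1/\gamma}$. This gives (4.1) with $\kappa=(r+2)/\gamma$.

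In part (ii), take the least even $k$ with $k+\sigma k^\gamma\ge\ell$. Then $c\ell\le k\le\ell+2$, and minimality gives $e^{-k}\ge\varepsilon\exp(\sigma(k-2)^\gamma-2)$. For small $\varepsilon$ the factor $12k^2$ can be absorbed in the exponential, and (4.2) follows. $\square$

*Note 1.* All the kernels in (4.9) and (4.10) are real. A linear method for real data extends to complex data with at most twice the error. So Theorem 2 also holds for real-valued functions, which is the setting of [8, §4].

*Note 2.* In example (i), the best linear error lies between two powers of $\ell$. In the notation of Lemmas 1 and 2, put $D_k=(A^{-1}P)^V$. Then $D_kA_kC_k=C_k$ and $\|D_k\|_1\le2^{1+k/2}$. On the line, for small $\varepsilon$, take

$$R=\sum_{\eta_k>\varepsilon}\varphi_k/A+\sum_{\eta_k\le\varepsilon,\ k\le\ell}(k+1)^4\varphi_kD_k.$$

Then $\|R\|_1\le K\ell^52^{\ell/2}\le K\varepsilon^{-1/2}$. By (4.11), $\|C-RAC\|_p\le K\varepsilon^{1/2}+K\sum_{k>\ell}b_k$. Hence $\mathcal L_p(\varepsilon)\le K\ell^{1-r}$.

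*Note 3.* We do not know whether the logarithm in (4.1) can be replaced by an arbitrarily slow function. Nor do we know whether, for $p>1$, (4.1) can occur with an integrable kernel for $B^{-1}$. For $p=1$ the kernel in example (i) is integrable.

**5. Commuting matrices.** Now let $A$ and $B$ be commuting, positive-definite, Hermitian $n\times n$ matrices. We use definitions (2.1)–(2.3) with the ordinary $l^p$ norm on $\mathbb C^n$.

**THEOREM 3.** *For all such matrices, all $\varepsilon>0$, and $1\le p\le\infty$, the method (1.3) has error at most*

$$2n^{|1/p-1/2|}\mathcal M_p(\varepsilon). \tag{5.1}$$

*Conversely, there is an absolute constant $c>0$ such that, for every $n$ and every $p\in[1,2]$, some such matrices and some $\varepsilon>0$ satisfy*

$$\mathcal L_p(\varepsilon)\ge c\,n^{1/p-1/2}\mathcal M_p(\varepsilon). \tag{5.2}$$

Thus, for $p\le2$, no linear formula has a guarantee of better order than Franklin's, even if it is designed for the given $A$, $B$, and $p$. We do not determine the corresponding order for $2<p<\infty$.

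*Proof.* Put $s=|1/p-1/2|$ and $R=(A+\varepsilon B)^{-1}$. By (2.6), $e(R)\le2\varepsilon n^s\|R\|_2$. Let $v$ be a common eigenvector of $A$ and $B$ belonging to the largest eigenvalue of $R$, with $\|v\|_p=1$. Then $x=\varepsilon Rv$ satisfies $\|Ax\|_p\le\varepsilon$ and $\|Bx\|_p\le1$. So $\varepsilon\|R\|_2\le\mathcal M_p$, which proves (5.1).

Let $p\le2$. By Kashin's theorem [10], $\mathbb R^n$ has a subspace $E$ of dimension $m\ge n/2$ on which $\sqrt n\,\|y\|_2/\|y\|_1$ is bounded by an absolute constant. By Hölder's inequality, there is an absolute constant $K_0$ such that

$$n^s\|y\|_2\le K_0\|y\|_p \tag{5.3}$$

on the complex span of $E$. Let $P$ be the orthogonal projection onto this span, and let $d=\lceil m/2\rceil$. Number the coordinates so that the diagonal entries of $P$ decrease. Then $\sum_{j\le d}P_{jj}\ge dm/n\ge d/2$.

Choose $w_1,\dots,w_d$ successively. Take $w_j$ to be an extreme point of the section of the cube $[-1,1]^n$ by the subspace $E\cap\{w_1,\dots,w_{j-1}\}^\perp$. This subspace has dimension at least $d$, so at least $d$ coordinates of $w_j$ equal $\pm1$. The vectors $w_j$ are therefore orthogonal, with $\|w_j\|_\infty\le1$ and $\|w_j\|_2\ge\sqrt d$.

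Define $Tw_j=\sqrt d\,Pe_j$, where $e_j$ is the $j$th coordinate vector, and let $T$ vanish on the orthogonal complement of the $w_j$. Then $T=PTP$ and $\|T\|_2\le1$. If a matrix $Q$ agrees with $T$ on $E$, then

$$\frac{n^{3/2}}{16}\le\sqrt d\sum_{j\le d}P_{jj}=\sum_{j\le d}(Qw_j)_j\le\sum_{i=1}^n\|Qe_i\|_1\le n^{1+1/q}\|Q\|_p.$$

So $\|Q\|_p\ge n^s/16$.

Write $T=H_1+iH_2$ with $H_1$ and $H_2$ Hermitian. For one of these, which we call $H$, every matrix that agrees with $H$ on $E$ has $l^p$ norm at least $n^s/32$. Also $H=PHP$ and $\|H\|_2\le1$. Put

$$A=(2I+H)^{-1},\qquad B^{-1}=C=P+\varepsilon^2(I-P). \tag{5.4}$$

These matrices are positive definite and commute.

We let $\varepsilon\to0$ with $n$ fixed. For $y$ in the range of $P$, (5.3) gives

$$\|y\|_p\le n^s\|y\|_2\le3n^s\|Ay\|_2\le3K_0\|Ay\|_p.$$

Since $C=P+O(\varepsilon^2)$, it follows that $\mathcal M_p(\varepsilon)\le3K_0\varepsilon+O(\varepsilon^2)$.

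Let $L=\liminf\mathcal L_p(\varepsilon)/\varepsilon$, which is finite by (5.1). By (2.4) and compactness, there is a matrix $R_0$ with $\|R_0\|_p\le L$ and $R_0AP=P$. Then $R_0-2I$ agrees with $H$ on $E$, and so $L\ge n^s/32-2$. Since also $\mathcal L_p\ge\mathcal M_p$, we have for small $\varepsilon$

$$\frac{\mathcal L_p(\varepsilon)}{\mathcal M_p(\varepsilon)}\ge\max\left\{1,\ \frac{n^s/32-2}{4K_0}\right\}\ge c\,n^s.\qquad\square$$
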